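\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}\newcommand{\Zc}{\mathcal Z}
\newcommand{\AB}{\boldsymbol A}\newcommand{\BB}{\boldsymbol B}
\newcommand{\CB}{\boldsymbol C}\newcommand{\DB}{\boldsymbol D}
\newcommand{\XB}{\boldsymbol X}
\newcommand{\Vb}{\mathbf V}\newcommand{\Fb}{\mathbf F}
\newcommand{\Ls}{\bar L}\newcommand{\Ms}{\bar M}
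\newcommand{\Hz}{\mathcal H_2}\newcommand{\Hi}{\mathcal H_\infty}
\newcommand{\ga}{\gamma}\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\prec}\newcommand{\cg}{\succ}
\DeclareMathOperator{\He}{He}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rank}
\newcommand{\mat}[2]{\left(\begin{array}{#1}#2\end{array}\right)}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (\textit{#2}).}

\title{A Lossless Convexification of Classical Gain-Scheduling\\
with Quadratic $\Hz$- and $\Hi$-Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical gain-scheduling, controllers are designed for frozen values of a parameter and then implemented as one parameter-varying system. The performance under time-variations depends on the chosen state-space realization. We show that the search over all realizations, of any order, is convex if $\Hz$- or $\Hi$-performance is certified by a quadratic Lyapunov function. The Lyapunov matrix is constant for arbitrarily fast parameters, and it may depend on the parameter if the rate is bounded and measured. The necessary and sufficient conditions are parameter-dependent linear matrix inequalities. For a plant of order $n$, at most $2n$ additional controller states are needed, and this bound is sharp in the $\Hz$-case with a constant Lyapunov matrix. We also obtain a finite $\Hz$-test with full block scalings for finitely many operating points, and an asymptotically lossless procedure for designing strictly proper frozen controllers together with their realization.
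\end{abstract}

\section{Introduction}

Controllers for linear parameter-varying (LPV) systems are designed in two quite different ways. In classical gain-scheduling, surveyed by \citet{rugh2000}, one tunes a linear time-invariant (LTI) controller for each frozen value of the parameter and then connects these designs. Any LTI method can be used, but there is in general no guarantee if the parameter moves quickly. In LPV synthesis, the controller is computed from linear matrix inequalities (LMIs) and comes with a guarantee for all parameter trajectories. This is done with Lyapunov functions in \citet{becker1994} and \citet{wu1996}, and with scalings in \citet{packard1994}, \citet{apkarian1995} and \citet{scherer2000a}. The $\Hz$-problem with full block scalings is solved by lifting to passivity in \citet{roesinger2020}; see \citet{roesinger2023} and \citet{wu2026} for later developments. These methods do not permit the designer to prescribe the frozen controllers.

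In this work, we ask when one can have both. Given an LPV plant and a family of frozen controller transfer matrices, is there an LPV controller which has exactly these transfer matrices and guarantees a given performance level under time-variations? The design freedom is the state-space realization, which can depend on the parameter and can contain any number of hidden modes.

If only stability is required, the answer is known. \citet{stilwell2000} give interpolation schemes for slow parameters, and \citet{hespanha2002} realize stabilizing controllers for one LTI plant so that they can be switched arbitrarily. \citet{blanchini2009,blanchini2010} show that, whenever an LPV plant can be stabilized by some LPV controller, every family of frozen stabilizing controllers has a stabilizing realization. Less is known about performance. \citet{hencey2009a,hencey2009b} treat $\Hi$-interpolation for an LTI plant and obtain necessary and sufficient LMIs in that framework. \citet{bianchi2011} give sufficient LMIs for a particular interpolation scheme. For parameter-dependent plants, we are not aware of a lossless test. Moreover, the stability result has no direct analogue: in Section~\ref{sec:ex2}, the frozen cost and the optimal unconstrained LPV cost both vanish, while the cost of all realizations is bounded away from zero.

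As the main contribution, we solve this realization problem for quadratic Lyapunov certificates. The conditions are LMIs, they are necessary for realizations of any order, and their solutions lead to a controller with $2n$ additional states, where $n$ is the order of the plant. The $\Hi$-version is particularly simple. A certified realization exists iff the usual LPV synthesis inequalities have a solution $(X,Y)$ for which each frozen closed loop satisfies the dual bounded real inequality with some matrix $W$ such that
\[
\smat{X^{-1}&0\\0&0}\cl W\qquad\text{and}\qquad W_{11}\cl Y .
\]
Minimal realizations would force the two nonlinearly coupled equations $W_{11}=Y$ and $(W^{-1})_{11}=X$. Uncontrollable modes relax the first equation to an inequality, unobservable modes relax the second one, and we prove that hidden modes can achieve nothing more.

Technically, we add a third block to the transformation of \citet{scherer1997} and \citet{masubuchi1998}. This is inspired by the triangular factorizations in \citet{scherer2014} and \citet{roesinger2020}, which enforce zero patterns in a controller. Here, a triangular factorization enforces a whole transfer matrix. Order relations between open- and closed-loop Lyapunov matrices are also familiar from anti-windup synthesis, where one nominal controller is prescribed \citep{grimm2003}. As further contributions, we cover bounded and measured rates, we combine the conditions with full block scalings, and we optimize over the frozen controllers as well. Throughout, ``lossless'' refers to quadratic certificates, which may be conservative for the true worst-case performance.

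\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prob} formulates the problem and Section~\ref{sec:trafo} presents the transformation for one parameter value. The synthesis results follow in Section~\ref{sec:syn}. Section~\ref{sec:ex} contains two examples, the first of which shows that the order bound is sharp. The longer proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
$\Sb^n$ is the set of real symmetric $n\times n$ matrices. We write $\He(P):=P+P^T$ and $(\ast)^TPM:=M^TPM$, and $\col(\cdot)$ stacks its arguments. The symbol $\ast$ marks entries given by symmetry, while $\star$ marks entries whose values are irrelevant. Arguments of matrix-valued functions are often dropped.

\section{Problem formulation}\label{sec:prob}

\subsection{Plant, controller and prescribed frozen designs}

Let $\Vb\subset\R^d$ be compact. The scheduling trajectory $\De:[0,\infty)\to\Vb$ is deterministic, piecewise continuous and otherwise arbitrary. Plant and controller are described by
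\begin{equation}\label{sys}
\mat{c}{\dot x\\z_p\\y}=\mat{ccc}{A&B^p&B^u\\C^p&D^p&D^u\\C^y&D^y&0}\mat{c}{x\\w_p\\u},
\qquad
\mat{c}{\dot x_c\\u}=\mat{cc}{A^c&B^c\\C^c&D^c}\mat{c}{x_c\\y}
\end{equation}
with $x\in\R^n$ and $x_c\in\R^{n^c}$. All matrices are continuous functions on $\Vb$, evaluated at $\De(t)$. The closed loop has the state $x_e=\col(x,x_c)$ and the matrices
\begin{equation}\label{cl}
\mat{c|c}{\Ac&\Bc\\\hline\Cc&\Dc}=
\mat{cc|c}{A+B^uD^cC^y&B^uC^c&B^p+B^uD^cD^y\\B^cC^y&A^c&B^cD^y\\\hline
C^p+D^uD^cC^y&D^uC^c&D^p+D^uD^cD^y}.
\end{equation}

Frozen controllers are prescribed on a compact set $\Vb_0\subset\Vb$. The main cases are a finite set of operating points and $\Vb_0=\Vb$. The frozen controllers are given as
\[
K^0(s,V)=C^0(V)\big(sI-A^0(V)\big)^{-1}B^0(V)+D^0(V)\quad\text{for}\quad V\in\Vb_0
\]
in terms of a continuous \emph{reference realization} $(A^0,B^0,C^0,D^0)$ of order $n^0\ge0$, which need not be minimal. Let $\Ac^0,\Bc^0,\Cc^0,\Dc^0$ be the matrices \eqref{cl} for the reference realization. We assume that $\Ac^0(V)$ is Hurwitz for all $V\in\Vb_0$.

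\begin{defn}
The controller in \eqref{sys} is a \emph{realization} of $K^0$ if its frozen transfer matrix equals $K^0(s,V)$ for all $V\in\Vb_0$.
\end{defn}

For $\Hz$-performance we assume $D^p=0$ and admit only strictly proper controllers, as in \citet{roesinger2020}; this gives $\Dc=0$. For $\Hi$-performance, $D^c$ can either be free or be fixed to zero. Whenever it is fixed to zero, so are $D^0$ and the variable $N$ below.

\subsection{Analysis conditions}

We treat both criteria at once by using tuples $\Sigma=(\XB,\AB,\BB,\CB,\DB)$ with symmetric $\XB$. In the $\Hz$-case, $\Sigma\in\Fb_\ga$ means that there is some $Z$ with
\begin{equation}\label{h2}
\mat{cc}{\He(\AB)&\BB\\\ast&-\ga I}\cl0,\qquad
\mat{cc}{\XB&\CB^T\\\CB&Z}\cg0,\qquad\tr(Z)<1 .
\end{equation}
In the $\Hi$-case, it means that
\begin{equation}\label{hi}
\XB\cg0,\qquad
\mat{ccc}{\He(\AB)&\BB&\CB^T\\\ast&-\ga I&\DB^T\\\ast&\ast&-\ga I}\cl0 .
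\end{equation}
With $\Sigma[T]:=(T^T\XB T,\,T^T\AB T,\,T^T\BB,\,\CB T,\,\DB)$, the following properties are evident.
\begin{enumerate}
\item[(F1)] For fixed dimensions, $\Fb_\ga$ is open and convex.
\item[(F2)] If $\Sigma\in\Fb_\ga$ and $T$ has full column rank, then $\Sigma[T]\in\Fb_\ga$.
\item[(F3)] If $\Sigma\in\Fb_\ga$, $\XB'\cg0$ and $\He(\AB')\cl0$, then
$\big(\diag(\XB,\XB'),\diag(\AB,\AB'),\col(\BB,0),(\CB\ \ 0),\DB\big)\in\Fb_\ga$.
\end{enumerate}
We say that $\Xc\in\Sb^{n+n^c}$ \emph{certifies} a controller at $V$ if
\begin{equation}\label{cert}
\Sigma_{cl}:=(\Xc,\Xc\Ac,\Xc\Bc,\Cc,\Dc)\in\Fb_\ga
\end{equation}
holds at $V$. The controller is \emph{certified} if one matrix $\Xc$ does so for all $V\in\Vb$. It is standard that the closed loop is then uniformly exponentially stable. In the $\Hi$-case, its $L_2$-gain is smaller than $\ga$ for all trajectories. In the $\Hz$-case, $\ga\Xc^{-1}$ bounds the state covariance for $x_e(0)=0$ and unit white noise $w_p$. Hence
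\[
J:=\sup_{\De}\ \sup_{t\ge0}\ \mathbb E\|z_p(t)\|^2<\ga ,
\]
which also bounds the squared stochastic $\Hz$-norm as used in \citet{paganini2000}.

\begin{prob}\label{prob}
For a given $\ga>0$, decide whether $K^0$ has a certified realization of some order $n^c$, and construct one if it exists.
\end{prob}

\section{Convexification procedure}\label{sec:trafo}

In this section, the parameter value $V$ is fixed.

\subsection{The transformation without prescribed controllers}

Let $\Ec:=\col(I_n,0)\in\R^{(n+n^c)\times n}$. We call $X:=\Ec^T\Xc\Ec$ and $Y:=\Ec^T\Xc^{-1}\Ec$ the \emph{corners} of $\Xc\cg0$. They are not affected by a change of the controller coordinates. By (F3), we can also append decoupled stable states to a certified controller and extend $\Xc$ by a diagonal block. This operation is called \emph{padding} and preserves the corners and the transfer matrix.

For $X\cg Y^{-1}\cg0$, we will use the positive definite matrices
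\begin{equation}\label{xstar}
\Xc_o:=\mat{cc}{X&I-XY\\I-YX&YXY-Y}\qquad\text{and}\qquad\Xc_*:=\diag(\Xc_o,I_{n+n^0}),
\end{equation}
which have the corners $(X,Y)$. Let the tuple $\Sigma_o$ be defined by
\begin{equation}\label{so}
\XB_o:=\mat{cc}{Y&I\\I&X},\quad
\mat{c|c}{\AB_o&\BB_o\\\hline\CB_o&\DB_o}:=
\mat{cc|c}{AY+B^uM&A+B^uNC^y&B^p+B^uND^y\\K&XA+LC^y&XB^p+LD^y\\\hline
C^pY+D^uM&C^p+D^uNC^y&D^p+D^uND^y}.
\end{equation}

\begin{lem}[\citealp{scherer1997,masubuchi1998}]\label{lem:sgc}
Let $X\cg Y^{-1}\cg0$. If $\Xc\cg0$ has the corners $(X,Y)$, then $T:=(\Xc^{-1}\Ec\ \ \Ec)$ has full column rank, and every controller satisfies $\Sigma_{cl}[T]=\Sigma_o$ for some $K,L,M$ and $N=D^c$. For $\Xc=\Xc_o$, the matrix $T$ is invertible, and every $(K,L,M,N)$ is obtained in this way from a controller of order $n$.
\end{lem}

A prescribed transfer matrix is a nonlinear constraint on $(X,Y,K,L,M,N)$. In addition, the controller of order $n$ that is recovered from $\Sigma_o$ does not in general have the transfer matrix of the original controller. We therefore need to retain more information.

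\subsection{The transformation with a prescribed controller}

Every controller of the triangular form
\begin{equation}\label{tri}
\mat{c|c}{A^c&B^c\\\hline C^c&D^c}=
\mat{ccc|c}{\star&0&0&0\\\star&A^0&0&B^0\\\star&\star&\star&\star\\\hline\star&C^0&0&D^0},
\qquad x_c=\col(x_1,x_2,x_3)\in\R^{n_1+n^0+n_3},
\end{equation}
has the transfer matrix $K^0$, since $x_1$ is uncontrollable and $x_3$ is unobservable. Define $E$ with $n$ columns and $E_\perp$ with $n^0$ columns by $(E\ \ E_\perp)=I_{n+n^0}$. In addition to $X$ and $Y$, we introduce the variables
\begin{equation}\label{var}
W\in\Sb^{n+n^0}\quad\text{and unstructured}\quad K_{21},\ K_{31},\ K_{32},\ \Ls,\ \Ms ,
\end{equation}
and we define the tuple $\Sigma_r$ by
\begin{equation}\label{sr}
\begin{gathered}
\XB_r:=\mat{ccc}{Y&E^TW&I\\WE&W&E\\I&E^T&X},\\
\mat{c|c}{\AB_r&\BB_r\\\hline\CB_r&\DB_r}:=
\mat{ccc|c}{AY+B^u\Ms&E^T\Ac^0W&E^T\Ac^0E&E^T\Bc^0\\
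K_{21}&\Ac^0W&\Ac^0E&\Bc^0\\
K_{31}&K_{32}&XA+\Ls C^y&XB^p+\Ls D^y\\\hline
C^pY+D^u\Ms&\Cc^0W&\Cc^0E&\Dc^0}.
\end{gathered}
\end{equation}
All blocks are affine in $X$, $Y$ and \eqref{var}. The central part of $\Sigma_r$ is
\[
\Sigma_0(W):=(W,\Ac^0W,\Bc^0,\Cc^0W,\Dc^0),
\]
and $\Sigma_0(W)\in\Fb_\ga$ says that $W^{-1}$ certifies the reference realization at $V$. A Schur complement with respect to $W$ shows that $\XB_r\cg0$ is equivalent to
\begin{equation}\label{gaps}
W\cg0,\qquad \Lambda_1:=Y-E^TWE\cg0,\qquad\Lambda_3:=X-E^TW^{-1}E\cg0 .
\end{equation}

\begin{thm}\label{thm:point}
Let $V\in\Vb_0$ and $X\cg Y^{-1}\cg0$ be fixed. Then the following are equivalent.
\begin{enumerate}
\item[(a)] Some controller, of any order and with transfer matrix $K^0(s,V)$, is certified at $V$ by a matrix with the corners $(X,Y)$.
\item[(b)] There exist variables \eqref{var} with $\Sigma_r\in\Fb_\ga$.
\end{enumerate}
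If (b) holds, the controller in (a) can be chosen to be similar to \eqref{tri} with $n_1=n_3=n$, and to be certified by $\Xc_*$.
\end{thm}

The proof in Appendix~\ref{app:point} gives explicit formulas for the controller. Note that (a) does not involve the reference realization. Hence (b) holds either for all stabilizing reference realizations of $K^0(s,V)$ or for none of them. It is essential for the next section that $\Xc_*$ depends neither on $V$ nor on $W$.

\section{Synthesis}\label{sec:syn}

\subsection{Solution of the realization problem}

\begin{thm}\label{thm:main}
Let $\ga>0$ be fixed. The family $K^0$ has a certified realization of some order iff there exist $X,Y\in\Sb^n$ such that
\begin{enumerate}
\item[(i)] for each $V\in\Vb$ there are $K,L,M,N$ with $\Sigma_o\in\Fb_\ga$, and
\item[(ii)] for each $V\in\Vb_0$ there are variables \eqref{var} with $\Sigma_r\in\Fb_\ga$.
\end{enumerate}
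In this case, there is a certified realization of order $n^0+2n$. It can be chosen polynomial in $V$ if $\Vb_0$ is finite. If $\Vb_0=\Vb$ and the plant and the reference realization are rational without poles in $\Vb$, it can be chosen rational without poles in $\Vb$.
\end{thm}

We give the proof in Appendix~\ref{app:main}. Condition (i) is the usual one for LPV synthesis. Each prescribed controller adds one LMI system, which is coupled to the others only through $X$, $Y$ and $\ga$. In particular, minimizing $\ga$ over all realizations is a convex problem. Although $W$ depends on $V$, no derivative of $W$ appears and no rate bound is needed.

For $\Hi$-performance, all variables in (ii) except $W$ can be eliminated.

\begin{cor}\label{cor:hi}
In the $\Hi$-case, Theorem~\ref{thm:main} remains true if (ii) is replaced by the following condition: for each $V\in\Vb_0$ there is some $W$ with
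\begin{equation}\label{sandwich}
\Sigma_0(W)\in\Fb_\ga,\qquad E^TWE\cl Y,\qquad\mat{cc}{W&E\\E^T&X}\cg0 .
\end{equation}
\end{cor}

\begin{proof}
By (F2) and \eqref{gaps}, (ii) implies \eqref{sandwich}. Conversely, let (i) and \eqref{sandwich} hold, so that $\XB_r\cg0$. The right lower $2\times2$ block in \eqref{hi} is the same for $\Sigma_r$ and $\Sigma_0(W)$, and is hence negative definite. After a Schur complement with respect to this block, we can cancel all off-diagonal blocks by the choice of $K_{ij}$. It thus remains to satisfy \eqref{hi} for the first, second and third diagonal part of $\Sigma_r$. The second part is $\Sigma_0(W)$.

The first part equals the first diagonal part of $\Sigma_o$ for $(M,N)=(\Ms,D^0)$. In the corresponding inequality \eqref{hi}, these variables enter through
\[
\He\big[\col(B^u,0,D^u)\,(M\ \ ND^y\ \ 0)\big].
\]
By the projection lemma \citep{gahinet1994}, a suitable $\Ms$ exists iff the inequality holds on the kernels of $(I\ \ 0\ \ 0)$ and of $\col(B^u,0,D^u)^T$. On the first kernel, it reduces to the negative definite block above. On the second kernel, it does not depend on $(M,N)$ and follows from (i). The third part is handled in the same way, since $(L,N)$ enter through $\He[\col(L,0,D^uN)\,(C^y\ \ D^y\ \ 0)]$.
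\end{proof}

\begin{rem}
The proofs of Theorems~\ref{thm:point} and~\ref{thm:main} use only (F1)--(F3) and the fact that $\Sigma\in\Fb_\ga$ implies $\XB\cg0$. Both results hence also hold for several $\Hz$- and $\Hi$-specifications on different channels with a common Lyapunov matrix.
\end{rem}

\subsection{Finite tests and full block scalings}

Let $\Vb_0$ be finite, so that (ii) consists of finitely many LMIs. The same is true for (i) if $\Vb$ is finite, which is the case of switched systems. If $\Vb$ is a polytope, $A,B^p,C^p,D^p$ are affine and $B^u,D^u,C^y,D^y$ are constant, then (F1) shows that (i) needs to be imposed only at the vertices. In both situations, Problem~\ref{prob} is equivalent to a finite LMI test.

For rational dependence, we can combine (ii) with lifting to passivity. Consider the $\Hz$-case, let $\Vb\ni0$ be a polytope, and let the plant be given by a structured linear fractional representation (LFR) as in Section~2.1 of \citet{roesinger2020}. Denote by (RS) the finite LMI system in Section~4 of that paper, which has $X_1,Y_1\in\Sb^n$ among its variables. We need two facts, which are established in its Appendix~A together with its Sections~2.2 and~3.4.
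\begin{enumerate}
\item[(S1)] Suppose that a structured controller LFR satisfies the lifted analysis inequalities with a Lyapunov matrix whose corners fulfill $X\cg Y^{-1}$. Then (RS) is feasible with $(X_1,Y_1)=(X,Y)$. Conversely, each solution of (RS) leads to such a controller and Lyapunov matrix with the corners $(X_1,Y_1)$.
\item[(S2)] The lifted analysis inequalities imply well-posedness, and they imply \eqref{cert} for all $V\in\Vb$ with the same Lyapunov matrix.
\end{enumerate}
The algebraic loop of these LFRs is block-triangular. Well-posedness of the closed loop hence includes that of the plant and of the controller.

\begin{cor}
In this setting, consider the finite LMI system which consists of (RS) and of (ii) for $(X,Y)=(X_1,Y_1)$. If it is feasible, then $K^0$ has a certified polynomial realization of order $n^0+2n$. It is feasible whenever some structured controller LFR, of any size, has the prescribed frozen transfer matrices and satisfies the lifted analysis inequalities.
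\end{cor}

\begin{proof}
By (S1), (S2) and Lemma~\ref{lem:sgc}, (RS) implies (i). The first claim thus follows from Theorem~\ref{thm:main}. For the second one, we achieve $X\cg Y^{-1}$ by the padding and perturbation in \eqref{pert}, which preserve the strict lifted inequalities. Then (S1) gives (RS), while (S2) and Theorem~\ref{thm:point} give (ii) for the same $X$ and $Y$.
\end{proof}

\subsection{Parameter-dependent Lyapunov functions}

Now let $\De$ be continuously differentiable, with $\dot\De(t)$ contained in a compact set $\mathbf R\ni0$. We assume that $\dot\De$ is measured and let the controller matrices be continuous functions of $(V,R)\in\Vb\times\mathbf R$. Such a controller realizes $K^0$ if its transfer matrix at $(V,0)$ equals $K^0(s,V)$ for all $V\in\Vb_0$. For a $C^1$-function $\Xc$, let $\partial\Xc(V,R)$ be its derivative at $V$ in the direction $R$. As in \citet{wu1996}, the certificate is a $C^1$-function $\Xc$ which satisfies \eqref{cert} on $\Vb\times\mathbf R$ after replacing $\Xc\Ac$ by $\Xc\Ac+\frac12\partial\Xc$.

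\begin{thm}\label{thm:rate}
The family $K^0$ has a rate-dependent realization with such a certificate iff there exist $C^1$-functions $X,Y$ with values in $\Sb^n$ such that (ii) holds with $X(V),Y(V)$, and such that for each $(V,R)\in\Vb\times\mathbf R$ there are $K,L,M,N$ with
\[
\big(\XB_o,\ \AB_o+\tfrac12\diag(-\partial Y,\partial X),\ \BB_o,\ \CB_o,\ \DB_o\big)\in\Fb_\ga .
\]
In this case, the order $n^0+2n$ suffices.
\end{thm}

The proof is also found in Appendix~\ref{app:main}.

\subsection{Joint design of the frozen controllers and their realization}

We return to constant Lyapunov matrices and restrict attention to strictly proper controllers. Instead of the frozen controllers themselves, we now prescribe their performance by a continuous function $\ga_0:\Vb_0\to(0,\infty)$. The \emph{frozen cost} at $V$ is the squared $\Hz$-norm, or the $\Hi$-norm, of the frozen closed loop. For the reference realization, it is smaller than $\ga_0(V)$ iff $\Sigma_0(W')\in\Fb_{\ga_0(V)}$ for some $W'$. We do not tie $W'$ to the Lyapunov matrix for time-variations.

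Suppose that $F,G$ are continuous on $\Vb_0$ and render $A+B^uF$ and $A-GC^y$ Hurwitz. For $\nu\ge1$, we use the Youla parametrization
\begin{equation}\label{youla}
\begin{gathered}
\dot{\hat x}=A\hat x+B^uu+G\eta_0,\qquad \eta_0=y-C^y\hat x,\\
\dot\eta_j=-\eta_j+\eta_{j-1}\quad(j=1,\dots,\nu),\qquad
u=F\hat x+\textstyle\sum_{j=1}^\nu Q_j\eta_j
\end{gathered}
\end{equation}
as the reference realization, with variables $Q=(Q_1,\dots,Q_\nu)$. Let $T$ be the matrix that maps $\col(x,\hat x,\eta)$ to $\col(x,x-\hat x,\eta)$, where $\eta=\col(\eta_1,\dots,\eta_\nu)$. Then
\[
T\Ac^0T^{-1}=\mat{cc}{A_1&A_{12}(Q)\\0&A_2},\qquad\Cc^0T^{-1}=\mat{cc}{C_1&C_2(Q)}
\]
with Hurwitz matrices $A_1=A+B^uF$ and $A_2$, and with affine $A_{12}(Q)$ and $C_2(Q)$. The matrices $A_2$, $C_1$, $\Bc^0$, $\Dc^0$, $\Ac^0E$ and $\Cc^0E$ do not depend on $Q$. Following \citet{scherer2000b}, we substitute $W=\Omega\Psi^{-1}$ with
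\[
\Psi:=T^T\mat{cc}{I&0\\P_{12}^T&P_2},\qquad\Omega:=T^{-1}\mat{cc}{P_1&-P_{12}\\0&I}.
\]
Since $TWT^T=\smat{P_1+P_{12}P_2^{-1}P_{12}^T&-P_{12}P_2^{-1}\\\ast&P_2^{-1}}$, this is a bijection between all $(P_1,P_{12},P_2)$ with $P_1,P_2\cg0$ and all $W\cg0$. Moreover,
\[
\Psi^T\Omega=\mat{cc}{P_1&0\\0&P_2},\qquad
\Psi^T\Ac^0\Omega=\mat{cc}{A_1P_1&A_{12}(Q)-A_1P_{12}+P_{12}A_2\\0&P_2A_2},
\]
as well as $\Ac^0\Omega$, $\Cc^0\Omega$, $\Psi^T\Ac^0E$ and $\Psi^T\Bc^0$ are affine in $(P_1,P_{12},P_2,Q)$. If we view $\Psi^TK_{21}$ and $K_{32}\Psi$ as new variables, the tuples
\[
\Sigma_r^\nu:=\Sigma_r[\diag(I,\Psi,I)]\qquad\text{and}\qquad\Sigma_0^\nu:=\Sigma_0(W')[\Psi']
\]
are therefore affine in all variables. Here $W'$ and $\Psi'$ are formed from an independent copy of $(P_1,P_{12},P_2)$.

\begin{thm}\label{thm:joint}
There exists a certified strictly proper controller of some order, with frozen cost smaller than $\ga_0(V)$ for all $V\in\Vb_0$, iff there exist $\nu\ge1$ and $X,Y\in\Sb^n$ such that (i) holds with $N=0$ and the LMIs
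\begin{equation}\label{joint}
\Sigma_r^\nu\in\Fb_\ga,\qquad\Sigma_0^\nu\in\Fb_{\ga_0(V)}
\end{equation}
are feasible for each $V\in\Vb_0$. Feasibility for $\nu$ implies feasibility for $\nu+1$.
\end{thm}

This is proved in Appendix~\ref{app:joint}. As $\nu$ increases, the infimal $\ga$ in these LMIs thus decreases to the best certified level that is compatible with the frozen specifications. We do not have an a priori bound on $\nu$.

\section{Two examples}\label{sec:ex}

Both examples concern $\Hz$-performance, constant Lyapunov matrices and a scalar parameter $\de\in\Vb=[0,1]$.

\subsection{The benefit of hidden modes and the order bound}

For an integer $q$ with $4^q>n$ and signals in $\R^n$, consider
\begin{equation}\label{ex1}
\dot x=-x+(1-\de)^qw_p,\qquad z_p=\de^qx+u,\qquad y=w_p,
\end{equation}
and prescribe $K^0=0$ on $\Vb_0=\Vb$. The minimal realization $u=0$ has $J=n/2$, as is seen by keeping $\de=0$ for a long time and then switching to $\de=1$. The frozen cost at $\de=\frac12$ shows that every realization satisfies $J\ge\ga_*:=16^{-q}n/2$. Now take
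\[
\dot\zeta_1=-\zeta_1+(1-\de)^qy,\qquad\dot\zeta_2=-\zeta_2+y,\qquad
u=-\de^q\zeta_1+\de^q(1-\de)^q\zeta_2 .
\]
All frozen transfer matrices of this controller vanish. The quadratic form $\kappa\|x-\zeta_1\|^2+\kappa^{-1}\|\zeta_1\|^2+\rho\|\zeta_2\|^2$ certifies it if $\rho+\kappa^{-1}<2\ga$ and $n\kappa^{-1}+16^{-q}n\rho^{-1}<1$. Such $\kappa,\rho>0$ exist for every $\ga>\ga_*$. Hence the optimal level in Theorem~\ref{thm:main} is $\ga_*$. It equals the true optimum over all realizations and improves on the minimal realization by the factor $16^q$.

\begin{prop}
For all $n\ge1$ and $n^0\ge0$, there is a solvable $\Hz$-instance of Problem~\ref{prob} in which every certified realization has order at least $n^0+2n$.
\end{prop}

\begin{proof}
Take \eqref{ex1} and $\ga:=4^{-q}/2>\ga_*$. If $n^0>0$, add a control input without effect and a measurement that is identically zero, and prescribe $K^0=\diag(0,(s+1)^{-n^0})$ with a minimal reference realization. The instance is solvable by the above construction and (F3).

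Let any realization be certified by $\Xc$ with the corners $(X,Y)$. At $\de=0$, the condition $\Sigma_{cl}[\Xc^{-1}\Ec]\in\Fb_\ga$ gives $-2Y+\ga^{-1}I\cl0$, that is, $Y\cg4^qI$. At $\de=1$, the condition $\Sigma_{cl}[\Ec]\in\Fb_\ga$ gives $\tr(X^{-1})<1$ and thus $X\cg I$.

At $\de=\frac12$, the Kalman decomposition brings the controller into the form \eqref{tri}. By \eqref{rank} in Appendix~\ref{app:point}, there is some $W$ with $\Sigma_0(W)\in\Fb_\ga$, $\rk\Lambda_1\le n_1$ and $\rk\Lambda_3\le n_3$. Here we have $\Ac^0E=-E$, $\Bc^0=2^{-q}E$ and $\Cc^0=2^{-q}E^T$. The trace condition in \eqref{h2} gives $E^TWE\cl4^qI\cl Y$. For $X_0:=E^TW^{-1}E$, the first inequality in \eqref{h2} for $\Sigma_0(W)[W^{-1}E]$ gives $-2X_0+2X_0^2\cl0$ and thus $X_0\cl I\cl X$. Both $\Lambda_1$ and $\Lambda_3$ are therefore positive definite, which implies $n_1,n_3\ge n$.
\end{proof}

\subsection{The price of prescribing a controller}\label{sec:ex2}

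Consider the scalar plant
\[
\dot x=-x+(1-\de)w_p,\qquad z_p=u,\qquad y=\de x,
\]
and prescribe $K^0=1/(s+1)$ on $\Vb_0=\{1\}$. The frozen cost at $\de=1$ is zero. Without the prescription, $u=0$ achieves $J=0$. Now take any realization and keep $\de=0$ for a long time. The controller stays at rest, while the variance of $x$ approaches $\frac12$. One time unit after a switch to $\de=1$ at the state $x_0$, we have $u=x_0/e$. Hence every realization satisfies $J\ge1/(2e^2)$.

The optimal level in Theorem~\ref{thm:main} is $\frac18$, which is within a factor two of this lower bound. To see this, take $\Ac^0=\smat{-1&0\\1&-1}$, $\Cc^0=(0\ \ 1)$ and $W=\smat{w_1&r\\r&w_2}$. Condition (ii) implies $w_2<1$, $Xw_1>1$ and $\det\He(\Ac^0W)=4w_1w_2-w_1^2-4r^2>0$, so that $X>\frac14$. Condition (i) at $\de=0$ implies $X<2\ga$. Therefore, $\ga>\frac18$ is necessary. Conversely, for $\ga>\frac18$ we can choose $r=0$, $0<w_1<4w_2<4$ and $1/w_1<X<2\ga$. We set $L,M,\Ls,\Ms$ to zero and use $K,K_{ij}$ to render $\He(\AB_o)$ and $\He(\AB_r)$ block-diagonal. Then (i) and (ii) hold for all large $Y$.

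\section{Conclusion and outlook}

We have shown that prescribing frozen controllers preserves the convexity of LPV synthesis with quadratic certificates, provided that non-minimal realizations are admitted. Each prescribed controller contributes one LMI system, and $2n$ hidden modes always suffice. Controllers tuned with any LTI method can thus be scheduled with the best guarantee that such a certificate permits. It remains open how to obtain lossless conditions for bounded but unmeasured rates, and whether Theorem~\ref{thm:joint} has a version of fixed size. It would also be useful to prescribe LPV controllers on overlapping parameter regions.

\appendix

\section{Proof of Theorem~\ref{thm:point}}\label{app:point}

\textit{Necessity.} Let (a) hold.

\step{1}{Triangular form}
We first show that the controller can be assumed to have the form \eqref{tri}. If the reference realization is minimal, this is the Kalman decomposition.

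In general, we decompose the state of the reference realization as $(h_1,x_m,h_3)$ into an uncontrollable, a minimal and an unobservable part. The diagonal blocks for $h_1$ and $h_3$ are Hurwitz, since their eigenvalues are eigenvalues of $\Ac^0$. In the coordinates $(\eps^{-1}h_1,x_m,\eps h_3)$, all couplings of these two parts to each other, to $x_m$ and to $y,u$ are of size $O(\eps)$.

Next, we decompose the state of the certified controller as $(x_1,x_m,x_3)$, with the same minimal part. We pad it with the two Hurwitz blocks and then insert the couplings of size $O(\eps)$. For small $\eps>0$, it remains certified by (F1). It now has the form \eqref{tri} with a central block that is similar to the reference realization, and a coordinate change makes the two equal. None of these operations changes the corners.

\step{2}{Factorization}
Consider any controller \eqref{tri} that is certified by some $\Xc$. We order the closed-loop state into the three blocks $x_1$, $\col(x,x_2)$, $x_3$ and permute $\Xc$ and $\Ec$ accordingly. Then
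\[
\Ac=\mat{ccc}{\star&0&0\\\star&\Ac^0&0\\\star&\star&\star},\quad
\Bc=\mat{c}{0\\\Bc^0\\\star},\quad
\Cc=\mat{ccc}{\star&\Cc^0&0},\quad\Dc=\Dc^0,\quad\Ec=\mat{c}{0\\E\\0}.
\]
Let $\hat\Xc$ be the principal submatrix of $\Xc$ for the last two blocks. We define $\col(W,\hat W):=\hat\Xc^{-1}\col(I,0)$, so that $W\cg0$, and we set
\[
\Yc_1:=\Xc^{-1}\Ec,\qquad\Yc_2:=\col(0,W,\hat W),\qquad\Yc_3:=\Ec,\qquad\Zc_i:=\Xc\Yc_i .
\]
For some blocks $\tilde U_1$ and $U_3$, this gives
\begin{equation}\label{fac}
\Yc:=(\Yc_1\ \Yc_2\ \Yc_3)=\mat{ccc}{\tilde U_1&0&0\\\star&W&E\\\star&\hat W&0},\qquad
\Xc\Yc=(\Zc_1\ \Zc_2\ \Zc_3)=\mat{ccc}{0&\star&\star\\E&I&\star\\0&0&U_3}.
\end{equation}

\step{3}{Derivation of the synthesis blocks}
We claim that $\Sigma_{cl}[\Yc]=\Sigma_r$ for suitable variables. The blocks of $\Sigma_{cl}[\Yc]$ are $\Zc_i^T\Yc_j$, $\Zc_i^T\Ac\Yc_j$, $\Zc_i^T\Bc$ and $\Cc\Yc_j$. For $i\le2\le j$, the last block of $\Zc_i$ and the first block of $\Yc_j$ vanish. By triangularity, only the central blocks contribute to these products, and we obtain the corresponding entries of \eqref{sr}. Together with $\Zc_1^T\Yc_1=Y$, $\Zc_3^T\Yc_3=X$ and symmetry, this also shows $\Yc^T\Xc\Yc=\XB_r$.

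By \eqref{cl}, there are matrices $\mathcal M$ and $\mathcal L$ with
\[
\Ec^T\Ac=A\Ec^T+B^u\mathcal M,\quad\Cc=C^p\Ec^T+D^u\mathcal M,\quad
\Ac\Ec=\Ec A+\mathcal LC^y,\quad\Bc=\Ec B^p+\mathcal LD^y .
\]
For $\Ms:=\mathcal M\Yc_1$ and $\Ls:=\Zc_3^T\mathcal L$, these identities give the four entries of \eqref{sr} that contain $\Ms$ or $\Ls$. Setting $K_{ij}:=\Zc_i^T\Ac\Yc_j$ for $i>j$ proves the claim.

Since $\Yc_2$ has full column rank, (F2) applies to $\Sigma_0(W)=\Sigma_{cl}[\Yc_2]$. Moreover, the matrices in \eqref{gaps} can be written as $\Lambda_1=(\ast)^T\Xc^{-1}(\Zc_1-\Zc_2E)$ and $\Lambda_3=(\ast)^T\Xc(\Yc_3-\Yc_2W^{-1}E)$. By \eqref{fac}, the two outer factors vanish outside their first and their last block, respectively. For use in Section~\ref{sec:ex}, we record that
\begin{equation}\label{rank}
\Sigma_0(W)\in\Fb_\ga,\qquad\rk\Lambda_1\le n_1,\qquad\rk\Lambda_3\le n_3 .
\end{equation}

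\step{4}{Full column rank}
By padding, we can assume that $n_1,n_3\ge n$. In the original ordering of the states, write $\Xc\Ec=\col(X,U)$ and $\Xc^{-1}\Ec=\col(Y,\tilde U)$. Then $U_3$ consists of the last $n_3$ rows of $U$, and $\tilde U_1$ consists of the first $n_1$ rows of $\tilde U$. Since $U^T\tilde U=I-XY$ is invertible, $U$ and $\tilde U$ have full column rank.

We now keep the controller fixed and replace $\Xc$ by $(\ast)^T\Xc\diag(I,S)$. This preserves the corners and changes $U,\tilde U$ into $S^TU,S^{-1}\tilde U$. Each of the conditions $\rk U_3=n$ and $\rk\tilde U_1=n$ then holds on an open and dense set of invertible $S$. We can thus satisfy both with $S$ so close to $I$ that the controller is still certified.

Let us apply Steps~2 and~3 to this new $\Xc$, and suppose that $\Yc\col(\xi_1,\xi_2,\xi_3)=0$. The first row of $\Yc$ in \eqref{fac} gives $\xi_1=0$, the last row of $\Xc\Yc$ gives $\xi_3=0$, and then $W\xi_2=0$. Hence $\Yc$ has full column rank, and (F2) shows that $\Sigma_r=\Sigma_{cl}[\Yc]\in\Fb_\ga$.

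\medskip\noindent\textit{Sufficiency.} Let (b) hold, which implies \eqref{gaps}.

\step{1}{Construction of the controller}
Consider the LTI system
\begin{equation}\label{desc}
\XB_r\dot\xi=\AB_r\xi+\BB_rw_p,\qquad z_p=\CB_r\xi+\DB_rw_p,\qquad\xi=\col(\xi_1,\xi_2,\xi_3).
\end{equation}
After solving for $\dot\xi$, it satisfies \eqref{cert} with the Lyapunov matrix $\XB_r$. We show that it is the plant in feedback with a controller of the form \eqref{tri}. For this purpose, we use the invertible change of coordinates
\[
x:=Y\xi_1+E^TW\xi_2+\xi_3,\qquad x_1:=\xi_1,\qquad\col(x_3,x_2):=W\xi_2 ,
\]
where $x_3\in\R^n$, and we define the signals
\begin{equation}\label{k0}
y:=C^yx+D^yw_p,\qquad u:=\Ms x_1+C^0x_2+D^0(y-C^yYx_1).
\end{equation}
Since $W\xi_2+E\xi_3=\col(x-Yx_1,x_2)$, formula \eqref{cl} gives
\[
\mat{cc}{\Ac^0&\Bc^0\\\Cc^0&\Dc^0}\mat{c}{W\xi_2+E\xi_3\\w_p}=
\mat{c}{A(x-Yx_1)+B^pw_p+B^u(u-\Ms x_1)\\A^0x_2+B^0(y-C^yYx_1)\\
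C^p(x-Yx_1)+D^pw_p+D^u(u-\Ms x_1)}.
\]
Hence the first block row and the output equation of \eqref{desc} are the plant equations
\[
\dot x=Ax+B^pw_p+B^uu,\qquad z_p=C^px+D^pw_p+D^uu .
\]
Next, we subtract $E^T$ times the second block row from the first one, and we multiply the second block row by $E_\perp^T$. This yields
\begin{align}
\Lambda_1\dot x_1&=(AY+B^u\Ms-E^TK_{21})x_1,\label{k1}\\
\dot x_2&=A^0x_2+B^0(y-C^yYx_1)+E_\perp^T(K_{21}x_1-WE\dot x_1).\label{k2}
\end{align}
Finally, let $\tilde x:=Yx_1+x_3$. We insert $\xi_3=x-\tilde x$, $\xi_2=W^{-1}(Ex_3+E_\perp x_2)$ and the plant equation into the third block row to get
\begin{equation}\label{k3}
\begin{aligned}
\Lambda_3\dot x_3={}&(I-XY)\dot x_1+E^TW^{-1}E_\perp\dot x_2+X(A\tilde x+B^uu)\\
&-\Ls(y-C^y\tilde x)-K_{31}x_1-K_{32}W^{-1}\col(x_3,x_2).
\end{aligned}
\end{equation}
All these row operations are reversible. As $\Lambda_1$ and $\Lambda_3$ are invertible, \eqref{k1}--\eqref{k3} and the formula for $u$ in \eqref{k0} define a controller of the form \eqref{tri} with $n_1=n_3=n$. Its closed loop is certified by the quadratic form $\xi^T\XB_r\xi$.

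\step{2}{Normalization of the Lyapunov matrix}
Let
\[
\Gamma=\mat{c}{\Gamma_1\\\Gamma_3}:=\XB_o^{-1}\mat{c}{E^TW\\E^T},\qquad H:=W-\Gamma^T\XB_o\Gamma .
\]
As a Schur complement of $\XB_r$, the matrix $H$ is positive definite. With $a:=\xi_1+\Gamma_1\xi_2$ and $c:=\xi_3+\Gamma_3\xi_2$, the identity $(Y\ \ I)\Gamma=E^TW$ gives $c=x-Ya$. By completing the square, we infer
\[
\xi^T\XB_r\xi=(\ast)^T\XB_o\mat{c}{a\\x-Ya}+\xi_2^TH\xi_2
=(\ast)^T\Xc_o\mat{c}{x\\a}+\|H^{1/2}\xi_2\|^2 .
\]
Hence the Lyapunov matrix equals $\Xc_*$ after passing to the controller coordinates
\begin{equation}\label{norm}
x_c:=\col(x_1+\Gamma_1\xi_2,\ H^{1/2}\xi_2)\qquad\text{with}\qquad\xi_2=W^{-1}\col(x_3,x_2).
\end{equation}
This completes the proof.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rate}}\label{app:main}

We use the following standard selection argument. Suppose that the coefficients of a strict LMI depend continuously on a point in a compact subset of a Euclidean space, and that the LMI is feasible at each point. Every solution remains valid in a neighborhood of its point. By convexity, a partition of unity thus gives a continuous solution, and uniform approximation gives a polynomial one.

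\medskip\noindent\textit{Necessity.}
Let a realization be certified by $\Xc$. We pad it with $n$ states with the dynamics $-I$ and replace the Lyapunov matrix by
\begin{equation}\label{pert}
\mat{cc}{\Xc&\eps\Ec\\\eps\Ec^T&I_n}.
\end{equation}
By (F1), (F3) and compactness of $\Vb$, this is a certificate for small $\eps>0$. For the enlarged matrices, $(\Ec\ \ \Xc\Ec)$ has full column rank. Hence $\XB_o=(\ast)^T\Xc^{-1}(\Ec\ \ \Xc\Ec)\cg0$, which means $X\cg Y^{-1}\cg0$. Now Lemma~\ref{lem:sgc} gives (i) at each $V\in\Vb$, and Theorem~\ref{thm:point} gives (ii) at each $V\in\Vb_0$, both for the same $X$ and $Y$.

\medskip\noindent\textit{Sufficiency.} Let (i) and (ii) hold, so that $X\cg Y^{-1}\cg0$.

\step{1}{A controller on $\Vb$}
By Lemma~\ref{lem:sgc} and padding, there is at each $V\in\Vb$ a controller of order $n^0+2n$ that is certified by $\Xc_*$. For fixed $\Xc_*$, condition \eqref{cert} is an LMI in the controller matrices. We can hence select these matrices as a continuous function $\mathcal K_1$ on $\Vb$.

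\step{2}{A controller on $\Vb_0$}
We select a continuous solution of (ii). At each $V\in\Vb_0$, we form the controller matrices from \eqref{k0}--\eqref{k3} and apply the similarity transformation \eqref{norm}. This is done pointwise, without any derivative terms, and therefore preserves the frozen transfer matrix. We obtain a continuous function $\mathcal K_0$ on $\Vb_0$ whose values have the transfer matrices $K^0(s,V)$ and are certified by $\Xc_*$.

\step{3}{Blending}
By Tietze's theorem, $\mathcal K_0$ has a continuous extension to $\Vb$; a feedthrough that is fixed to zero is extended by zero. By (F1), the extension is certified by $\Xc_*$ on a relatively open neighborhood of $\Vb_0$. Take a continuous $\varphi:\Vb\to[0,1]$ that equals one on $\Vb_0$ and vanishes outside this neighborhood. By convexity, $\varphi\mathcal K_0+(1-\varphi)\mathcal K_1$ is a certified realization of order $n^0+2n$.

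\step{4}{Polynomial and rational dependence}
If $\Vb_0$ is finite, we approximate this controller uniformly by a polynomial and remove the small errors on $\Vb_0$ by Lagrange interpolation. By (F1), the result is certified if the approximation is accurate enough. If $\Vb_0=\Vb$ and the data are rational, Step~2 alone gives a realization. We then use a polynomial solution of (ii) and replace $H^{1/2}$ in \eqref{norm} by a close polynomial approximation. Since \eqref{norm} remains a similarity transformation, the frozen transfer matrices are unchanged, and $\Xc_*$ remains a certificate by (F1). All matrices that are inverted in the construction are non-singular on $\Vb$. This proves Theorem~\ref{thm:main}.

\medskip\noindent\textit{Bounded rates.}
For $T=(\Xc^{-1}\Ec\ \ \Ec)$, the identity $\partial(\Xc^{-1})=-\Xc^{-1}(\partial\Xc)\Xc^{-1}$ gives
\[
T^T(\partial\Xc)T=\mat{cc}{-\partial Y&\Xi^T\\\Xi&\partial X}
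\]
for some $\Xi$. Since $\AB$ enters $\Fb_\ga$ only through $\He(\AB)$, the block $\Xi$ can be absorbed into the free variable $K$. Lemma~\ref{lem:sgc} thus relates the modified analysis and synthesis conditions in both directions. At $R=0$ all derivative terms vanish, and Theorem~\ref{thm:point} applies without change.

Necessity in Theorem~\ref{thm:rate} now follows as above. For sufficiency, we form the $C^1$-function $\Xc_*$ from $X(V)$ and $Y(V)$ by \eqref{xstar}, and we repeat Steps~1--3 with $\Vb\times\mathbf R$ and $\Vb_0\times\{0\}$ in place of $\Vb$ and $\Vb_0$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

By construction, \eqref{joint} is feasible at $V$ iff, for some $Q$, the reference realization \eqref{youla} satisfies (b) of Theorem~\ref{thm:point} and has a frozen cost smaller than $\ga_0(V)$. Both properties depend only on its transfer matrix. Choosing $Q_{\nu+1}=0$ hence proves the monotonicity in $\nu$.

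\medskip\noindent\textit{Necessity.}
As in Appendix~\ref{app:main}, we can assume that the corners of the certificate satisfy $X\cg Y^{-1}$, and (i) holds with $N=0$. Let us fix $V\in\Vb_0$.

\step{1}{An exact Youla parameter}
The frozen controller is strictly proper and stabilizing. By the Youla parametrization \citep{zhou1996}, its transfer matrix results from the observer in \eqref{youla} and $u=F\hat x+\hat Q\eta_0$, with a stable, strictly proper and rational $\hat Q$. We realize $\hat Q$ minimally and add a state $v$ with $\dot v=-v$ and $u=F\hat x+\hat Q\eta_0+v$. This is a stabilizing reference realization of the same transfer matrix. By Theorem~\ref{thm:point}, it is the central block of a controller \eqref{tri} that is certified by some $\Xc$ with the corners $(X,Y)$. Hence there is some $\mu>0$ with
\[
2x_e^T\Xc(\Ac x_e+\Bc w_p)+\sigma\|z_p\|^2-\ga\|w_p\|^2\le-\mu\big(\|x_e\|^2+\|w_p\|^2\big),
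\]
where $\sigma=0$ in the $\Hz$-case and $\sigma=1/\ga$ in the $\Hi$-case.

\step{2}{Perturbation of the Youla parameter}
Let $\Theta$ be a stable transfer matrix with $\|\Theta\|_\infty<\eps$, and let $x_\Theta$ be the state of a minimal realization. In the controller from Step~1, we change the equation for $v$ by adding $\theta:=\Theta\eta_0$ to $\dot v$. Here $\eta_0=y-C^y\hat x$, and $\hat x,v$ are components of $x_2$. Since $x_1$ stays uncontrollable and $x_3$ stays unobservable, the new controller is strictly proper and has the Youla parameter $\hat Q+\Theta/(s+1)$.

By the bounded real lemma, there is some $P\cg0$ such that $2x_\Theta^TP\dot x_\Theta+\eps^{-1}\|\theta\|^2-\eps\|\eta_0\|^2$ is negative definite in $(x_\Theta,\eta_0)$. Let $\Bc_v$ be the matrix through which $\theta$ enters $\dot x_e$. For some $c$ that depends neither on $\eps$ nor on $\Theta$, we have
\[
\|\eta_0\|^2\le c\big(\|x_e\|^2+\|w_p\|^2\big),\qquad
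2x_e^T\Xc\Bc_v\theta\le\eps c\|x_e\|^2+\eps^{-1}\|\theta\|^2 .
\]
If $2\eps c<\mu$, adding these inequalities shows that $\diag(\Xc,P)$ satisfies the strict dissipation inequality for the new closed loop. The output $z_p$ is the same function of $(x_e,w_p)$ as before, so the last two conditions in \eqref{h2} persist as well. Hence $\diag(\Xc,P)$ certifies the new controller at $V$, and it has the corners $(X,Y)$. The frozen closed loop changes by $T_1\Theta T_2/(s+1)$, with fixed stable transfer matrices $T_1$ and $T_2$. This change is $O(\eps)$ in the $\Hz$- and in the $\Hi$-norm, so the frozen cost stays below $\ga_0(V)$ for small $\eps$.

\step{3}{Approximation and compactness}
As a function of $\lambda=1/(s+1)$, the matrix $(s+1)\hat Q(s)$ is rational without poles in the disk $|\lambda-\frac12|\le\frac12$. On this disk, it is therefore approximated with an error less than $\eps$ by a Taylor polynomial $p$. For $\Theta:=p(1/(s+1))-(s+1)\hat Q(s)$, the new Youla parameter has the form $\sum_{j=1}^\nu Q_j(s+1)^{-j}$. By Step~2 and Theorem~\ref{thm:point}, \eqref{joint} is feasible at $V$ for this $\nu$. By strictness, it is also feasible in a neighborhood of $V$. Compactness of $\Vb_0$ and monotonicity give one $\nu$ for all $V\in\Vb_0$.

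\medskip\noindent\textit{Sufficiency.}
We select a continuous solution of \eqref{joint} on $\Vb_0$. Then \eqref{youla} is a continuous and stabilizing reference realization which satisfies (ii) and meets the frozen specifications. Theorem~\ref{thm:main} provides a certified strictly proper realization, and this realization has the same frozen costs.\hfill$\blacksquare$

\end{document}
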